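# Limit Laws for Travelling Salesman Tours through Independent Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to scale, all limit laws at the order $n^{1/2-1/d}$ for the length of the shortest tour through $n$ independent points of the unit cube in dimension $d\geq 3$, when the distributions of the points are arbitrary and may depend on $n$. They are the centred Lipschitz images of a Gaussian. In these dimensions the central limit theorem fails even for identically distributed points on the flat torus, for a suitable smooth density which is bounded above and away from zero and has a period of order $n^{-1/d}$. The case of uniform points is not decided.

## 1 Introduction

The shortest tour through $n$ random points has been a test case for the theory of functions of independent variables ever since the law of large numbers of Beardwood, Halton and Hammersley [2]. Its concentration is well understood. Rhee and Talagrand [22] obtained Gaussian tails in the plane, and the convex distance inequality removed all assumptions on the distributions of the points (see [25], [23]). Maurer [19] showed that it is enough to bound a simple quantity $\Delta_+$, the sum of the squares of the amounts by which the length can drop when a single point is moved. In $[0,1]^d$ these methods confine the fluctuations to the order $n^{1/2-1/d}$. For uniform points this is the true order (Chatterjee [8]).

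Much less is known about the shape of the fluctuations. They are Gaussian for minimal spanning trees ([1], [17]) and for other functionals which depend on the points in an essentially local way [21]. The same is expected of tours, on the grounds that distant parts of an optimal tour should be nearly independent [7]. In the plane Su [24] has recently analysed the fluctuations by comparing the tour with a sum of independent local lengths. For $d\geq3$ we know of no published limit law at the order $n^{1/2-1/d}$.

We give two theorems which show that this expectation is wrong in general when $d\geq 3$. Theorem 2 solves the limit problem in the setting of [19], where only independence is assumed. The bound on $\Delta_+$ forces every limit to be a Lipschitz function of a Gaussian, and apart from the size of the Lipschitz constant there is no other restriction. Theorem 3 shows that non-Gaussian behaviour does not require degenerate distributions. For a suitable smooth, positive, periodic density on the torus the optimal tour chooses between two patterns, it makes the same choice almost everywhere, and its length is close in law to the minimum of two independent Gaussians.

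Technically both results rest on an exact formula (Proposition 8) which expresses the lengths of certain tours as weighted vertex covers. It is modelled on the hardness proofs in [20] and [16]. For Theorem 2 we use it to make the tour evaluate a circuit. For Theorem 3 we use it to imitate a lattice gas in a weak random field. The order in such systems was predicted by Imry and Ma [15] and established for the Ising model in [14] and [6]. We adapt the Peierls argument of Ding and Zhuang [10] and the coarse graining of Fisher, Fröhlich and Spencer [13], with Dobrushin's translation [11] in place of the spin flip. In both constructions the dimension enters through the inequality $d/2<d-1$.

Our densities oscillate on the scale of the distance between the points, so nothing is proved here about a fixed density such as the uniform one. Theorem 3 does show that a proof of the central limit theorem for $d\geq3$ must use more than independence and two-sided bounds on the density.

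Section 2 states the theorems and derives the formula. Section 3 applies it to Theorems 2 and 3. The appendix contains the proof of a general result on $\Delta_+$ and of four auxiliary lemmas.

## 2 Main Results

Throughout $d\geq3$ is fixed, and $c,C$ denote positive constants which depend only on $d$ and may change from line to line. The variables $G,G_1,G_2$ are independent and standard normal. We write $tsp(F)$ for the length of the shortest closed tour through a finite set $F$. By the triangle inequality

$$tsp(F)\leq tsp(F\cup\{y\})\leq tsp(F)+2\,\mathrm{dist}(y,F). \tag{1}$$

If $Z$ is a function of independent variables, let $\inf_kZ$ be its infimum over the $k$-th argument and, as in [19],

$$\Delta_{+,Z}=\sum_k\left(Z-\inf_kZ\right)^2 .$$

To avoid questions of measurability we take $Z$ to be continuous on a product of compact metric spaces. Let $\mathcal L(a)$ be the set of laws of $\varphi(G)$, where $\varphi:\mathbb R\to\mathbb R$ is $a$-Lipschitz and $E[\varphi(G)]=0$.

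**Theorem 1** *Let $Z_n$ be functions of independent variables with $\Delta_{+,Z_n}\leq1$ and $\max_k\|Z_n-\inf_kZ_n\|_\infty\to0$. Then the sequence $Z_n-E[Z_n]$ is tight, and all its subsequential limit laws belong to $\mathcal L(1)$.*

The proof, given in the appendix, is a variant of Bobkov's proof of the Gaussian isoperimetric inequality ([3], see also [4]).

For random points $X_{n,1},\dots,X_{n,n}$ and $F_n=\{X_{n,1},\dots,X_{n,n}\}$ write

$$T_n=n^{1/d-1/2}\left(tsp(F_n)-E[tsp(F_n)]\right).$$

**Theorem 2** *For every $d\geq3$ there are constants $0<c_d<C_d$ with the following properties.*

*(i) If for each $n$ the points $X_{n,1},\dots,X_{n,n}$ are independent in $[0,1]^d$, then $T_n$ is tight and all its subsequential limit laws belong to $\mathcal L(C_d)$.*

*(ii) Every law in $\mathcal L(c_d)$ is the limit law of $T_n$ for such an array, in which each point takes at most two values.*

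Thus the length can be asymptotically uniform on an interval, or have a half-normal limit skewed to either side. A limit with exactly two values is impossible.

Part (i) follows at once from Theorem 1. If $r_k$ is the distance from the $k$-th point to the nearest other point, then $tsp-\inf_k tsp\leq2r_k\leq2\sqrt d$ by (1). The open balls of radii $r_k/2$ about the points are disjoint, so $\sum r_k^d\leq C$. Hölder's inequality gives $\Delta_{+,tsp}\leq Cn^{1-2/d}$, and this bound tends to infinity.

Let $d_W$ denote the $L_1$-Wasserstein distance between the laws of two random variables.

**Theorem 3** *For every $d\geq3$ and $\delta>0$ there are a smooth, strictly positive probability density $f$ on the flat torus $\mathbb R^d/\mathbb Z^d$, an integer $\mu\geq 1$ and $\gamma>0$ with the following property. If $L$ is a sufficiently large power of two, $n=\mu L^d$, and $X_{n,1},\dots,X_{n,n}$ are independent points of the torus with the common density $x\mapsto f(Lx)$, then*

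$$d_W\left(T_n/\gamma,\ \min\{G_1,G_2\}+\pi^{-1/2}\right)\leq\delta .$$

*The same holds with $F_n$ replaced by a Poisson process of intensity $nf(Lx)$.*

The law of $\min\{G_1,G_2\}+\pi^{-1/2}$ has positive distance from the normal laws, point masses included. For small $\delta$ it follows by convergence of types that no centring and scaling gives the tour length a nondegenerate normal limit, along any subsequence of these $n$.

The rest of this section shows how a tour can be made to solve a covering problem. Let $H$ be a connected graph in which every degree is either one or at least three.

**Definition 4** *The graph $\Gamma=\Gamma(H)$ consists of disjoint cycles, called rings, which are tied together at disjoint junctions. A junction of $j$ rings is a cycle of length $2j$ whose edges are alternately off-edges and on-edges. Each of the $j$ rings contains one of the off-edges, and the on-edges belong to no ring. The paths into which the off-edges cut a ring are called links and have inner vertices.*

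*Every vertex $v$ of $H$ has a root ring, and a port ring for each edge at $v$. These rings form the gadget of $v$, and they are tied together in one junction $J_v$. Every edge $uv$ of $H$ has two further junctions, called switches. One ties the root rings of $u$ and $v$, the other ties the two port rings of this edge.*

A *drawing* is a realisation of $\Gamma$, with any lengths of the links, as an induced subgraph of $\mathbb Z^d$, such that each $J_v$ has a vertex $p_v$, its *corner*, whose three edges are mutually orthogonal. Let $o_v$ be the unit vector from $p_v$ along its off-edge, and $g_v$ the number of vertices in the gadget of $v$.

A *layout* of $H$ with *load* $b$ maps the vertices to sites of $\mathbb Z^d$ and the edges to lattice paths joining their ends, so that each site is used by at most $b$ vertices and paths. The next lemma is proved in the appendix.

**Lemma 5** *For every $b$ there is $M=M(d,b)$ such that, if $H$ has a layout with load $b$ in $\{0,\dots,L-1\}^d$, then $\Gamma$ has a drawing in $[0,ML]^d$. For $H=\mathbb Z^d$ there are $M$ and a drawing in which the gadget and the corner of $x$ are the translates by $Mx$ of those of $0$.*

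Fix a drawing and numbers $0\leq t_v\leq1/100$, and set

$$F=V(\Gamma)\cup\{p_v+t_vo_v:v\in V(H)\},\qquad \tau(t)=t+\sqrt{1+t^2}-1 .$$

Note that $1\leq\tau'\leq2$ for $t\geq0$. We call $p_v+t_vo_v$ the *extra point* of $v$.

For later use we allow a perturbation of radius $r\leq1/1000$, in which each point of $F$ is replaced by a nonempty finite set within distance $r$ of it. The *cluster* of a vertex of $\Gamma$ consists of the points replacing it. The cluster of a corner also includes the points replacing the extra point. A tour edge is *proper* if it lies within a cluster or joins the clusters of adjacent vertices.

A gadget is *regular* for a tour, or for a covering of the points by disjoint cycles, if each of its clusters is traversed in one piece, between the clusters of two different neighbours. All its link edges are then used, and in $J_v$ either exactly the on-edges or exactly the off-edges are used. We write $\sigma_v=1$ or $\sigma_v=0$ accordingly. A switch between regular gadgets is likewise on or off. Let $\ell_v$ be the sum, over the points of the gadget, of half the lengths of the two tour edges at the point.

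**Lemma 6** *For every tour:*

*(i) if the gadget of $v$ is regular, then $\ell_v\geq g_v+\sigma_v\tau(t_v)-Crg_v$;*

*(ii) if it is not regular, then $\ell_v\geq g_v+1/10-Crg_v$;*

*(iii) if $u,v$ are adjacent and both gadgets are regular, then $\sigma_u+\sigma_v\geq1$.*

*This remains true if points at distance more than $3/2$ from the gadgets concerned are added or deleted.*

**Proof.** We take $r=0$, since the perturbation changes the estimates below by at most $Cr$ per cluster.

In (i) the passage from one neighbour of the corner to the other visits both $p_v$ and $p_v+t_vo_v$. If $\sigma_v=0$ its length is at least $2$. If $\sigma_v=1$ both neighbours lie in directions orthogonal to $o_v$, and the length is at least $1+t_v+\sqrt{1+t_v^2}=2+\tau(t_v)$. The other edges between clusters have length one.

For (ii) suppose that every cluster of the gadget is left by exactly two edges, both proper. They cannot both go to the same cluster of the gadget, because this pair of clusters would be cut off from the rest. So every link edge is used exactly once, and the gadget is regular. A gadget which is not regular therefore has a cluster left by four edges or by an improper edge. Improper edges have length at least $\sqrt2-1/50$, so this cluster contributes at least $1.19$ to $\ell_v$. Every other cluster contributes at least $1$, except that those of $p_v$ and $p_v+o_v$ may contribute only $0.99$.

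In (iii), if $\sigma_u=\sigma_v=0$, then the tour never leaves the two port rings of the edge $uv$. ■

**Lemma 7** *Let the points be covered by disjoint cycles. Let $B$ be a connected set of vertices of $H$, such that the gadgets of $B$ and of its neighbours are regular. By reversing some of the switches at $B$, each once, one can merge cycles until a single cycle contains the root rings of $B$, and both port rings of every edge within $B$ which has an end with $\sigma_v=1$. Each reversal changes the length by at most $8r$.*

**Proof.** If the two edges used in a switch lie on different cycles, reversing the switch merges these cycles. Do this as long as possible. In the end the four clusters of each switch at $B$ lie on a common cycle. A ring of $v\in B$ without its off-edge in $J_v$ is a path made of link edges and off-edges of switches, so the whole ring lies on one cycle. The switches put all root rings of $B$ on the same cycle, and they put the two port rings of an edge on a common cycle. If $\sigma_v=1$, the on-edges of $J_v$ join the port rings of $v$ to its root ring. ■

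A *cover* of $H$ is a set of vertices which meets every edge.

**Proposition 8** *For finite $H$ and the unperturbed set $F$,*

$$tsp(F)=|V(\Gamma)|+\min_{U\text{ a cover of }H}\ \sum_{v\in U}\tau(t_v).$$

**Proof.** Given a tour, let $U$ consist of the $v$ whose gadget is not regular or has $\sigma_v=1$. By Lemma 6 this is a cover. Since $\tau(t_v)\leq1/10$, the length $\sum\ell_v$ is at least $|V(\Gamma)|+\sum_U\tau(t_v)$.

Conversely, given a cover $U$, turn $J_v$ on exactly for $v\in U$ and turn all switches off. Lemma 7 produces a Hamiltonian cycle of $\Gamma$. Inserting the extra point of $v$ costs $\tau(t_v)$ if $v\in U$ and nothing otherwise. ■

## 3 Applications

We first use Proposition 8 to prove Theorem 2 (ii). Then we show that a periodic version of the construction survives Poisson noise, and deduce Theorem 3. From now on $L=2^K$ and $N=L^d$. A *block* of level $k$ is a dyadic cube of side $2^k$ in $\{0,\dots,L-1\}^d$.

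### 3.1 Lipschitz Functions of a Gaussian

We need a layout lemma of a kind familiar from circuit design (compare [18]). Its proof is in the appendix.

**Lemma 9** *Let $H$ have degrees at most $b$. Suppose that its vertices are distributed among the blocks, so that a block of level $k$ receives at most $b\,2^{0.9(d-1)k}$ of them, and the ends of every edge belong to the same block or to a block and its parent. Then $H$ has a layout in $\{0,\dots,L-1\}^d$ whose load depends only on $d$ and $b$.*

**Truncated sums.** Set $\alpha=0.8(d-1)$ and $m_k=2^{\lceil\alpha k\rceil}$, so that $\alpha\geq d/2+1/10$. Attach independent uniform signs $\xi_x$ to the sites and let $S_{\{x\}}=\xi_x$. For a block $Q$ of level $k\geq1$ let $S_Q$ be the sum of the values of its $2^d$ children, truncated to $[-64m_k,64m_k]$. Write $S$ for the value of the top block.

All these variables are symmetric. By induction, both before and after truncation, the second moment at level $k$ is at most $2^{kd}$ and the fourth at most $3\cdot2^{2kd}$. The truncation error thus has $L_2$-norm at most $2\cdot2^{kd}/(64m_k)$. The errors at one level are independent and centred, so

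$$\Big\|S-\sum_{Q\text{ of level }j}S_Q\Big\|_2\leq\sqrt N\sum_{k>j}\frac{2^{-k/10}}{32}\leq\frac{\sqrt N}2\,2^{-j/10}.$$

For $Q$ of level $j$ the numbers $2^{-jd}E[S_Q^2]$ decrease to a limit $\rho^2$, and the case $j=0$ shows that $\rho\geq1/2$. The central limit theorem at a fixed level $j$, followed by $j\to\infty$, gives

$$S/(\rho\sqrt N)\to G\quad\text{in law as }K\to\infty. \tag{2}$$

**A redundant circuit.** Let $\psi:\mathbb Z\to\mathbb Z$ have $\psi(0)=0$ and increments $\pm1$ which change sign at most $K$ times. We compute $\psi(S)$ with enough redundancy that a faulty gate can do only bounded harm.

A block of level $k$ gets $m_k$ *units*, numbered modulo $m_k$. The single unit of a site $x$ is an input gate holding $\xi_x$. Unit $i$ of a block of level $k\geq1$ reads the output of unit $i \bmod m_{k-1}$ of each child, adds these numbers and truncates the sum as above. At level $K$ it also applies $\psi$. It writes the result, increased by $128m_k$, in $\log_2(256m_k)$ binary digits.

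A unit performs these operations on whatever digits it receives, and each digit enters it through a single identity gate. Ordinary binary arithmetic does all this with at most $Ck^2$ gates per unit, of fan-in at most two and fan-out at most $C$.

Form the conflict graph $H$ of this circuit, as in [12]. A gate has one vertex for each assignment of values to its incoming wires, and an input gate has one vertex for each sign. The vertices of one gate form a clique. Vertices of two gates joined by a wire are adjacent if they disagree on that wire.

Every vertex has weight $w_v=1$, with two modifications. The vertex of the input gate $x$ which disagrees with $\xi_x$ has weight $0$. A vertex which writes a $1$ into the output digit of value $2^j$ of a top unit gets the bonus $2^j/(256m_K)$. The bonuses collected in one top unit total less than one.

The correct computation is an independent set of weight $const+\psi(S)/256$, where $const$ does not depend on $\xi$. We claim that no independent set is heavier. Take any one and discard its vertices of weight zero. Call a unit *sound* if the set has a vertex in each of its gates, and let $f_k$ be the number of other units at level $k$. Let $\epsilon_k$ be the sum, over the sound units of level $k$, of the absolute errors in their truncated sums, divided by $256m_k$.

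Truncation is a contraction. A number read from an unsound unit of level $k-1$ is wrong by at most $256m_{k-1}$, and each such unit is read by $m_k/m_{k-1}$ units. Hence

$$\epsilon_0=0,\qquad \epsilon_k\leq\epsilon_{k-1}+f_{k-1}.$$

As $\psi$ is a contraction too, the total bonus exceeds that of the correct computation by at most $\epsilon_K+f_K\leq\sum f_k$. At least $\sum f_k$ has been lost from the other weights, which proves the claim.

Covers are the complements of independent sets, and the total weight does not depend on $\xi$. Therefore

$$\min_U\sum_{v\in U}w_v=const-\psi(S)/256. \tag{3}$$

**Proof of Theorem 2 (ii).** New vertices of weight zero, with any edges at them, do not affect (3). Through such vertices we join consecutive vertices of each block, and one vertex of each block to a vertex of its parent. We attach a further one to every vertex of degree two. Now $H$ is connected, has bounded degrees different from two, and has at most $C(k+1)^2m_k$ vertices in a block of level $k$. By Lemmas 9 and 5, $\Gamma(H)$ has a drawing in $[0,CL]^d$.

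Choose $t_v$ with $\tau(t_v)=w_v/200$. The set $F$ has at most $C_0N$ points, with $C_0$ depending only on $d$. All of them are deterministic, except for one point for each site $x$. This point lies near one of the two corners belonging to the input gate $x$, according to the sign $\xi_x$. So the points are independent, and by Proposition 8 and (3)

$$tsp(F)=const-\psi(S)/51200 .$$

Let $\varphi$ be $c_d$-Lipschitz with $E[\varphi(G)]=0$. For large $n$ take the largest $K$ with $C_0N\leq n$, and repeat a deterministic point to obtain exactly $n$ points. Functions with slopes $\pm1$ and finitely many kinks approximate any $1$-Lipschitz function locally uniformly. We can thus choose $\psi=\psi_K$ with

$$-c_d\,\psi_K(\lfloor\rho\sqrt N u\rfloor)/(\rho\sqrt N)\to\varphi(u)-\varphi(0)$$

locally uniformly in $u$. Multiply all points by

$$51200\,c_d\,n^{1/2-1/d}/(\rho\sqrt N)\leq Cc_d/L .$$

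If $c_d$ is small they then lie in $[0,1]^d$, and $T_n$ is the centred version of $-c_d\psi_K(S)/(\rho\sqrt N)$. This variable is bounded in $L_2$, so (2) gives $T_n\to\varphi(G)$ in law. ■

### 3.2 Long-Range Order for a Periodic Density

Take the periodic drawing of Lemma 5, with all $t_x$ equal to $\varepsilon=1/100$, and write $g=g_x$ and $\tau_0=\tau(\varepsilon)$. We work on the torus $\mathbb R^d/ML\mathbb Z^d$, so that $H$ becomes $\Lambda=(\mathbb Z/L\mathbb Z)^d$. The smallest covers of $\Lambda$ are the even sites and the odd sites.

Choose a complete system of residues of $\mathbb Z^d$ modulo $M$ which contains the gadget of $0$. The half-open unit cubes centred at these points form the *cell* $Q_0$, and the cells $Q_x=Q_0+Mx$ partition the torus. The *ideal points* of $Q_x$ are the vertices of its gadget and its extra point.

The model has two parameters, a small $t>0$ and a large $\lambda$. We choose $t$ first, then $\lambda$ depending on $t$, and then let $L\to\infty$. Put $r=\lambda^{-2}\leq t$. A *bump* is a translate of a fixed smooth probability density supported in the ball of radius $r$. Let $\omega$ be the union of three independent Poisson processes:

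- the *skeleton*, whose intensity is $\lambda$ times a bump at each ideal point;
- the *signal*, whose intensity is $\ln2$ times a bump at each point $p_x+(\varepsilon+t)o_x$;
- the *background*, of constant intensity $\lambda^{-2}$.

The total intensity is smooth, positive and periodic. We take $\lambda$ such that its mass $\mu$ in a cell is an integer. Write $Z=tsp(\omega)$.

We generate the signal of $Q_x$ from a fair bit $\xi_x\in\{0,1\}$ and a sample conditioned to be nonempty, which is included if $\xi_x=1$. This sample, the skeleton and the background of $Q_x$ constitute its *noise*. The cell is *defective* if it contains a background point, or if one of its skeleton bumps has received no point. Define

$$D_x=1_{\{Q_x\text{ defective}\}}+\#\{\text{background points of }Q_x\}+r\,\#\{\text{other noise points of }Q_x\}.$$

For every fixed $\beta$,

$$E\left[e^{\beta D_x}\right]\to1\quad\text{as }\lambda\to\infty. \tag{4}$$

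Let $R_x$ be the distance from $Q_x$ to the nearest skeleton point in another cell, or the diameter of the torus if there is none. It is independent of the data in $Q_x$, and $\Pr\{R_x>Cj\}\leq e^{-\lambda j}$ for $j\geq1$. Suppose we replace the content of $Q_x$ by its ideal points, together with the centre of the signal bump if $\xi_x=1$. By (1) this changes $Z$ by at most

$$CD_x(1+R_x). \tag{5}$$

Fix an optimal tour, chosen uniformly if there are several. Clusters consist of skeleton and signal points, the signal belonging to the cluster of the corner. Edges at background points are improper. We define $\ell_x$ as before, summing over all points of $Q_x$, so that $Z=\sum\ell_x$.

A site $x$ is *clean* if no defective cell is within distance $2$ of $Q_x$. Lemma 6 applies at clean sites, with a perturbation of radius $2t$. A site is *regular* if it is clean and its gadget is regular. Its *phase* is then

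$$\theta_x=(-1)^{x_1+\dots+x_d}(2\sigma_x-1).$$

So phase $+1$ means that the even sites are on and the odd sites are off. At sites which are not regular we put $\sigma_x=\theta_x=1$. Let $\vartheta$ be the phase of the majority of the regular sites, with ties decided by a fair coin. A site is *exceptional* if it is not regular or its phase is not $\vartheta$.

**Proposition 10** *Let $\delta>0$. If $t$ is small enough, then for all sufficiently large $\lambda$ and $L$ the expected number of exceptional sites is at most $\delta^2N$.*

The proof uses contours. Call a site *bad* if it is not regular, or if it has a neighbour with a different value of $\theta$. For each improper tour edge also call bad all sites on one shortest path in $\Lambda$ between the cells of its ends. Consider the connected components of the set of sites within $\ell_\infty$-distance $3$ of a bad site. A component which fits into a box of side $L/2$ is a *small contour*. The union of the remaining components is the *large contour*.

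For a contour $W$ let $\partial_W$ be the set of edges in $W$ across which $\theta$ changes. Both ends of such an edge are bad, so every unit square of $\Lambda$ contains an even number of edges of $\partial_W$. If $W$ is small, it misses a closed line in each coordinate direction. These lines and the unit squares generate all cycles of $\Lambda$ modulo two. Hence $\partial_W$ is the edge boundary of a set $A_W$, which we can take inside the smallest box containing $W$.

Now reverse the sign of $\theta$ on each of these sets in turn. The resulting function changes sign exactly across the edges $\partial_W$ of the large contour. For the large contour let $A_W$ be the smaller of the two level sets of this function. In all cases $|A_W|\leq N/2$. The sites outside all the sets $W\cup A_W$ are regular and have a common phase.

A bad site of another contour has graph distance at least $5$ from $W$. Also, no component of the large contour can lie in the set $A_{W'}$ of a small contour $W'$, so each is disjoint from it. It follows that

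$$\theta\cdot(-1)^{1_{A_W}}\text{ is constant on the sites within graph distance }4\text{ of }W. \tag{6}$$

Let $\omega'$ be an independent copy of $\omega$, with variables $D'_x$. For $A\subseteq\Lambda$ define a configuration $\omega^A$ cell by cell. If $x\notin A$, keep the content of $Q_x$. If both $x$ and $x-e_1$ are in $A$, use the translated content of $Q_{x-e_1}$. Otherwise use the content of $Q_x$ in $\omega'$. For fixed $A$ the configuration $\omega^A$ has the law of $\omega$.

The next lemma says that translating $A_W$ removes the contour and shortens the tour. The one after it says that no translation can shorten the tour by much. Both are proved in the appendix.

**Lemma 11** *Let $t$ be small and $L$ large. Let $W$ be a small contour, or the large contour with $|W|\geq L^{3/2}$, and let $x\in W\cup A_W$. Then there is a connected set $Y\supseteq W\cup\{x\}$ with*

$$tsp(\omega)-tsp(\omega^{A_W})+C\sum_{y\in Y}(D_y+D'_y)\geq c|Y| .$$

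**Lemma 12** *Let $a,\delta>0$. If $t$ is small enough and $\lambda$ large enough, then for all $L$ and $x$ the following holds with probability at least $1-\delta$. For every connected set $Y\ni x$, and every $A$ with $|A|\leq N/2$ whose boundary edges lie in $Y$,*

$$tsp(\omega)-tsp(\omega^A)\leq a|Y|\quad\text{and}\quad\sum_{y\in Y}(D_y+D_y')\leq a|Y| .$$

We will use the edge isoperimetric inequality [5] in the following form. If a lattice cube of side $h$ is split into two sets with at least $j$ sites each, then

$$\text{at least }cj/h\text{ edges join the two sets.} \tag{7}$$

**Proof of Proposition 10.** The number of exceptional sites is at most the size of the union of the sets $W\cup A_W$. A large contour with $|W|<L^{3/2}$ contributes at most $CL^{5/2}=o(N)$ sites, by (7). By Lemma 11, and Lemma 12 with $a$ small, a given site belongs to one of the other sets with probability at most $\delta^2/2$. ■

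### 3.3 The Minimum of Two Gaussians

**Proof of Theorem 3.** Let $S_{+}$ and $S_{-}$ be the sums of $\xi_x$ over the even and the odd sites, and write $\mathbf S=(S_+,S_-)$. Set

$$a=\tau(\varepsilon+t)-\tau(\varepsilon)\in[t,2t],\qquad U_x=Ct\,1_{\{x\text{ exceptional}\}}+CD_x(1+R_x),\qquad\kappa=\delta t\sqrt N .$$

By Proposition 10 and (4) we can choose $t$ and then $\lambda$ so that $\sum E[U_x^2]\leq C\kappa^2$ for large $L$.

Change the bits $\xi$ to any other bits $\xi'$, with sums $\mathbf S'$, keeping the noise. Then

$$Z(\xi')\leq Z(\xi)+a\left(S'_\vartheta-S_\vartheta\right)+\sum_{x:\,\xi'_x\neq\xi_x}U_x , \tag{8}$$

where $\vartheta$ and $U_x$ refer to the optimal tour for $\xi$. Indeed, at a site which is not exceptional, the passage through the cluster of the corner has length at least $2+\sigma_x\tau(\varepsilon+t\xi_x)-Cr$. It can be replaced by a passage through the new cluster of length at most $2+\sigma_x\tau(\varepsilon+t\xi'_x)+CD_x$. At an exceptional site we insert or delete the signal points and use (1).

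Given $\mathbf S$, the noise variables of the cells, the even bits and the odd bits are independent. For the uniform distribution on the strings of $m$ bits with a given sum, the Poincaré inequality of [9] states that

$$Var(\Psi)\leq\frac1m\sum_{x<y}E\left[\left(\Psi(\xi^{xy})-\Psi(\xi)\right)_+^2\right],$$

where $\xi^{xy}$ has the bits at $x$ and $y$ exchanged. By (8), exchanging two bits of the same parity increases $Z$ by at most $U_x+U_y$. The Efron-Stein inequality, with (5) for the noise variables, therefore gives

$$E\left[\left(Z-E[Z|\mathbf S]\right)^2\right]\leq C\kappa^2. \tag{9}$$

Write $\Psi(\mathbf S)=E[Z|\mathbf S]$, and let $\mathbf S'$ be an independent copy of $\mathbf S$. Obtain bits $\xi'$ with sums $\mathbf S'$ by changing as few bits of $\xi$ as possible, chosen uniformly in each parity class. The new configuration has the law of the old one.

Given the old configuration and $\mathbf S'$, the site $x$ is changed with a probability $q_x$ which satisfies $E[q_x^2]\leq C/N$. This is because $E[|\mathbf S'-\mathbf S|^2]\leq CN$, and each parity class has at least $N/8$ bits of either value except with exponentially small probability. By the Cauchy-Schwarz inequality the last sum in (8) has expectation at most $C\kappa$. With (9) we get

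$$E\left[\left(\Psi(\mathbf S')-aS'_\vartheta-(Z-aS_\vartheta)\right)_+\right]\leq C\kappa .$$

Translation by $Me_1$ preserves the law of $\omega$, exchanges $S_+$ and $S_-$, and reverses $\vartheta$. So $\vartheta$ is a fair sign, and $h=E[Z-aS_\vartheta\,|\,\vartheta]$ is a constant. Conditioning on $\vartheta$ and $\mathbf S'$, Jensen's inequality gives $E[(\Psi(\mathbf S)-aS_\pm-h)_+]\leq C\kappa$ for both signs.

The variable $\Psi(\mathbf S)-a\min\{S_+,S_-\}-h$ thus has a positive part of expectation at most $C\kappa$. Its mean is $aE[S_\vartheta-\min\{S_+,S_-\}]\geq0$, so the same bound holds for its negative part. Using (9) again,

$$E\left[\,\left|Z-h-a\min\{S_+,S_-\}\right|\,\right]\leq C\delta t\sqrt N. \tag{10}$$

The sums $S_\pm$ are independent and binomial with variance $N/8$, and $E[\min\{G_1,G_2\}]=-\pi^{-1/2}$. Hence $(Z-E[Z])/(a\sqrt{N/8})$ is within $d_W$-distance $C\delta+o(1)$ of the law in the theorem.

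To fix the number of points, let $X_1,X_2,\dots$ be independent with density proportional to the intensity. Realise $\omega$ as the first $n'$ of them, where $n'$ is Poisson with mean $n=\mu N$. Let $k\geq n/2$. With probability $1-C/\lambda$ or more, $X_{k+1}$ is a skeleton point. In that case an earlier point lies within $2r$ of it, except with probability $e^{-\lambda/2}$. Wherever $X_{k+1}$ falls, its distance to the earlier points has a bounded second moment. By (1) adding it costs at most $C/\lambda$ in expectation, so

$$E\left[\,|Z-tsp(\{X_1,\dots,X_n\})|\,\right]\leq C\sqrt n/\lambda+o(1)\leq C\sqrt{N/\lambda}+o(1).$$

For large $\lambda$ this is less than $\kappa$, and (10) holds for $n$ points as well. Finally scale the torus by $1/(ML)$, note that $a\sqrt{N/8}/(ML)$ is a constant multiple of $n^{1/2-1/d}$, and rename $\delta$. ■

## Appendix

We prove Theorem 1 and Lemmas 5, 9, 11 and 12.

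**Proof of Theorem 1.** The Efron-Stein inequality gives $Var(Z_n)\leq1$. So the centred sequence is tight, and a subsequential limit $X$ has mean zero.

Let $\Phi$ be the normal distribution function and $I=\Phi'\circ\Phi^{-1}$, so that $I$ is concave and $II''=-1$. Fix $\kappa>1$ and $\delta>0$. There is $\eta>0$ such that, for $\delta\leq a\leq x\leq1-\delta$ and $x-a\leq\eta$,

$$I(x)^2+\kappa(x-a)^2\geq\left(I(a)+I'(a)(x-a)\right)^2 .$$

This is because the difference vanishes to first order at $x=a$ and has second derivative $2(I'(x)^2-I'(a)^2+\kappa-1)$.

We claim that every $f$ with values in $[\delta,1-\delta]$ and with $f-\inf_kf\leq\eta$ for all $k$ satisfies

$$I(E[f])\leq E\left[\sqrt{I(f)^2+\kappa\Delta_{+,f}}\right]. \tag{11}$$

For one variable take $a=\inf f$. The right side is at least $I(a)+I'(a)(E[f]-a)$, which is at least $I(E[f])$ by concavity.

For several variables let $\bar f$ be the average of $f$ over the last one. It satisfies the same hypotheses, and for the other indices $k$ the average of $f-\inf_kf$ is at least $\bar f-\inf_k\bar f$. By Minkowski's inequality and the case of one variable, the average of the square root in (11) over the last variable is at least $\sqrt{I(\bar f)^2+\kappa\Delta_{+,\bar f}}$. The claim follows by induction.

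Fix $x$ and $\epsilon>0$, and let $h(y)=\Phi((y-x)/\epsilon)$. Apply (11) to $f=\delta+(1-2\delta)h(Z_n-E[Z_n])$, which is allowed for large $n$. As $h'$ is uniformly continuous, $\sqrt{\Delta_{+,f}}\leq h'(Z_n-E[Z_n])+o(1)$. Pass to the limit in $n$, and then let $\delta\to0$ and $\kappa\to1$. Since $I(h)=\epsilon h'$ we obtain

$$I(E[h(X)])\leq(1+\epsilon)E[h'(X)] .$$

Let $P$ be the distribution function of $X+\epsilon G$, with $G$ independent of $X$. The last inequality reads $I(P(x))\leq(1+\epsilon)P'(x)$. So $P^{-1}\circ\Phi$ is $(1+\epsilon)$-Lipschitz, and it maps $G$ to a variable with the law of $X+\epsilon G$. Its value at $0$ is a median and stays bounded as $\epsilon\to0$. The Arzelà-Ascoli theorem completes the proof. ■

**Proof of Lemma 5.** Place $J_v$ at the site of $v$, and both switches of an edge at the site of one of its ends. Each link can follow the paths of at most two edges of $H$. Then every cube $x+[0,1]^d$ has to hold a bounded number of junctions and pieces of links.

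A junction has length $4$ or at least $8$. It can therefore be realised as an induced cycle, the boundary of a rectangle in the $(e_1,e_2)$-plane. Let its links leave alternately in the directions $e_3$ and $-e_3$. Any corner of the rectangle can serve as $p_v$. The links leaving on one side are not adjacent. They remain so if they turn into the direction $e_1$ one after the other, at well separated heights, in decreasing order of their first coordinates. Seen from afar the junction is now a comb with one tooth for each end of a link.

Put disjoint combs inside each unit cube. Let the links cross the faces orthogonally, at distinct rational points taken from a fixed finite list. Make the required connections by disjoint axis-parallel polygonal arcs with rational vertices. This is possible because finitely many segments do not disconnect an open cube when $d\geq3$.

Only finitely many patterns occur. After dilation by a suitable $M$, all vertices are therefore lattice points and disjoint segments are far apart. Replace each comb by its junction, with a sidestep of bounded length in each tooth. For $H=\mathbb Z^d$ use the same pattern in every cube. ■

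**Proof of Lemma 9.** Let $j=\lfloor k/10\rfloor$, and let $P_k$ be the set of integers congruent to $2^{j-1}$ modulo $2^j$, or all integers if $j=0$. An integer lies in at most $20$ of the sets $P_k$. For a block $Q$ of level $k$, the grid $Q\cap P_k^d$ has $q_k=2^{k-j}\geq2^{0.9k}$ points per side, and $q_{k+1}\leq2q_k$. Spread the vertices of $Q$ evenly over the $q_k^{d-1}$ grid points with the least first coordinate.

Assign each edge to the smaller of the blocks of its ends, say $Q$ of level $k$. We choose a point $z$ of the grid of $Q$ and join each end $u$ to $z$ by a *half-path*, which changes the coordinates in the order $1,\dots,d$. Its $i$-th segment lies on the line

$$(z_1,\dots,z_{i-1},\,\cdot\,,u_{i+1},\dots,u_d).$$

At most $b'q_k^{i-1}$ half-paths of $Q$ have given values of $u_{i+1},\dots,u_d$, where $b'$ depends only on $b$ and $d$.

Treat the edges of $Q$ one at a time. For each end and each $i$, less than a fraction $1/(2d)$ of the $q_k^{i-1}$ possible lines already carry more than $2db'$ half-paths of $Q$. Some $z$ avoids all such lines, so no line ever carries more than $2db'+2$ of them.

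A site can be used by a block of level $k$ only if one of its coordinates lies in $P_k\cup P_{k+1}$, and the site lies in that block or in its parent. This leaves a bounded number of blocks. ■

**Proof of Lemma 11.** Write $A=A_W$, $A^\circ=A\setminus W$ and $O=\Lambda\setminus(A\cup W)$. The boundary edges of $A$ have their ends at bad sites of $W$. So the $\ell_\infty$-ball of radius $3$ about a site of $A^\circ$ lies in $A$, and that about a site of $O$ misses $A$. In particular neither $A^\circ$ nor $A^\circ+e_1$ meets or is adjacent to $O$. The configuration $\omega^A$ equals $\omega$ on $O$, and on $A^\circ+e_1$ it is the translate of $\omega$ on $A^\circ$. Let

$$W^*=\Lambda\setminus\left(O\cup(A^\circ+e_1)\right).$$

Then $|W^*|=|W|$ and $W^*\subseteq W\cup(W+e_1)$. If $y\in W\setminus W^*$, then $y-e_1\notin W$. Since $W$ is a union of cubes of side $7$, we have $y+e_1\in W$, and hence $y+e_1\in W^*$. Thus the set $B$ consisting of $W^*$ and its neighbours contains $W$, and it has no more components than $W$.

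*A tour of $\omega^A$.* An improper edge has both ends in one component of a contour. So no tour edge joins $A^\circ$ to $O$, and the edges leaving $W$ are on-edges of switches between regular gadgets. Keep the tour edges within $O$, and translate those within $A^\circ$ by $Me_1$. Let $\sigma^*$ denote the states of the gadgets so retained. Translation reverses the phase. By (6), all retained sites within distance $2$ of $W^*$ are therefore regular and have one common phase.

Fill the cells of $W^*$ with their ideal points, use all their link edges, and give them the states $\sigma^*$ of this phase. Turn off the switches within $W^*$. Give each switch between $W^*$ and a retained gadget the state which that gadget had before. We obtain a covering by disjoint cycles. Each of them meets $W^*$, since otherwise it would be a subcycle of the old tour.

Apply Lemma 7 to each component of $B$. Every edge of $\Lambda$ at $W^*$ lies within $B$ and has an end with $\sigma^*=1$. So at most $k$ cycles remain, where $k$ is the number of components of $W$.

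For a small contour $k=1$. For the large contour $k\leq2|W|/L$, and we join the cycles by a tour through one point of each. This costs at most $CLk^{1-1/d}\leq CL^{-1/(2d)}|W|$ (see [23]), which is less than $t|W|$ for large $L$.

Finally insert the points of $\omega^A$ in $W^*$, using (1), and delete the ideal points. If $\mathcal D$ is the sum of $D_y+D'_y$ over the sites within distance $C$ of $W$, we get

$$tsp(\omega^A)\leq\sum_{y\notin W}\ell_y+g|W|+\tau_0\sum_{y\in W^*}\sigma^*_y+Ct|W|+C\mathcal D. \tag{12}$$

*The old tour in $W$.* Lemma 6 at clean sites, and $\ell_y\geq0$ at the others, give for small $t$

$$\ell_y\geq g+\tau_0\sigma_y+c(1+\ell_y)1_{\{y\text{ not regular}\}}-Ct-C1_{\{y\text{ not clean}\}} . \tag{13}$$

By Lemma 6 (iii) every edge $yz$ of $\Lambda$ has $\sigma_y+\sigma_z\geq1$. Let $k_W$ be the number of edges at $W$ with $\sigma_y+\sigma_z=2$. Sum $\sigma_y+\sigma_z-1$ over all edges of $\Lambda$, and do the same for $\sigma^*$. The edges within the retained parts contribute equally to both sums, and the edges at $W^*$ contribute nothing to the second. Therefore

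$$\sum_{y\in W}\sigma_y=\sum_{y\in W^*}\sigma^*_y+\frac{k_W}{2d}. \tag{14}$$

At least $7^{-d}|W|$ sites of $W$ are bad. Each of these is equal or adjacent to a site which is not regular, or is an end of one of the $k_W$ edges, or lies on the path of an improper edge. The ends of an improper edge are in cells which are not regular. The paths of the improper edges at $Q_y$ cover at most $C(1+\ell_y)$ sites. Hence

$$|W|\leq Ck_W+C\sum_{y\in W\text{ not regular}}(1+\ell_y).$$

The number of sites of $W$ which are not clean is at most $C\mathcal D$. Summing (13) over $W$ and using (12) and (14), we obtain

$$tsp(\omega)-tsp(\omega^A)\geq(c-Ct)|W|-C\mathcal D .$$

Let $Y$ consist of the sites within distance $C$ of $W$, together with a shortest path from $x$ to each component of $W$. For a small contour this path has length at most $d|W|$, because $x$ lies in the smallest box containing $W$. For the large contour the paths have total length at most $kdL\leq2d|W|$. So $|Y|\leq C|W|$, and the lemma follows for small $t$. ■

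**Proof of Lemma 12.** There are at most $C^m$ connected sets of size $m$ which contain $x$. The probability that the second inequality fails is therefore at most $\sum_{m\geq1}(Ce^{-\beta a}E[e^{\beta D_x}]^2)^m$. By (4) this is small if we choose first $\beta$ and then $\lambda$ large.

*Increments.* Fix $\beta_0>0$. We claim that, for small $t$ and large $\lambda$,

$$E\left[e^{\beta\left(tsp(\omega^{A})-tsp(\omega^{A'})\right)}\right]\leq2\exp\left((\beta/\beta_0)^2|V|\right),\qquad0\leq\beta\leq\beta_0, \tag{15}$$

whenever $V$ is a connected set containing $A\triangle A'$ and $(A\triangle A')+e_1$.

Enumerate $V$ as $y_1,\dots,y_v$ so that each tail $\{y_i,\dots,y_v\}$ is connected. Let $p$ be an ideal point of $Q_{y_v}$, and set $\tilde Z(\omega)=tsp(\omega\cup\{p\})$. Reveal first the cells outside $V$, and then those of $V$ in order. Let $\mathcal M(\omega)$ be $\tilde Z$ minus its conditional expectation given the cells outside $V$.

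As in (5), replacing the content of $Q_{y_i}$ by its ideal points changes $\tilde Z$ by at most $Ct+CD_{y_i}(1+R')$. Here $R'$ is the distance from $Q_{y_i}$ to the set consisting of $p$ and the points in the later cells. A path of later cells leads to $p$, and each of them is nonempty with probability at least $1/2$, so $E[R']\leq C$. The $i$-th martingale increment of $\mathcal M$ is thus bounded in absolute value by

$$b_i=C\left(t+D_{y_i}+E[D_{y_i}]\right).$$

By (4) we can arrange that $E[b_i^2e^{3\beta_0b_i}]\leq(3\beta_0)^{-2}$. Then $E[e^{\pm3\beta\mathcal M}]\leq\exp((\beta/\beta_0)^2|V|)$.

The configurations $\omega^A$ and $\omega^{A'}$ have the law of $\omega$ and agree outside $V$, so their conditional expectations coincide. With (1) this gives

$$tsp(\omega^A)-tsp(\omega^{A'})\leq\mathcal M(\omega^A)-\mathcal M(\omega^{A'})+2\,\mathrm{dist}(p,\omega^{A'}),$$

where the distance is capped at the diameter of the torus. It is at most $r$ unless the cell of $p$ is defective. By the tail bound on $R_x$, its exponential moments tend to one as $\lambda\to\infty$. Hölder's inequality yields (15).

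*Chaining.* Let $|Y|=m$ and let $A$ be as in the lemma. Let $A_j$ be the union of the blocks of level $j$ in which $A$ has more than half of the sites. Then $A_0=A$ and $A_K=\emptyset$.

A block of level $j+1$ which meets $A_j\triangle A_{j+1}$ contains at least $2^{jd}/2$ sites of $A$, and at least as many of its complement. By (7) it contains at least $c2^{j(d-1)}$ sites of $Y$. So there are at most $n_j=\lfloor Cm2^{-j(d-1)}\rfloor$ such blocks. Together with their translates by $e_1$ and with $Y$ they form a connected set $V$ of size at most $C2^jm$, to which (15) applies.

Some walk from $x$ of length at most $2m$ visits all of $Y$, and hence all these blocks. The blocks are therefore determined by at most $n_j$ integer vectors of total $\ell_1$-norm at most $2m$. Each block allows at most $2^{2^d}$ choices for its part of $A_j\triangle A_{j+1}$. For given $x$ and $m$, this leaves at most $\exp(C(j+1)m2^{-j(d-1)})$ possibilities for $A_j\triangle A_{j+1}$. The pair $(A_j,A_{j+1})$ is determined by these differences at the levels $j,j+1,\dots$. Since $d\geq3$, there are at most $\exp(Cm2^{-3j/2})$ possible pairs.

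If $tsp(\omega)-tsp(\omega^A)>am$, then for some $j$

$$tsp(\omega^{A_{j+1}})-tsp(\omega^{A_j})>cam2^{-j/4}.$$

Use (15) with $\beta=\beta_02^{-5j/4}$ and sum over the pairs. For given $m$ and $j$ this has probability at most

$$2\exp\left(-(ca\beta_0-C)\,m2^{-3j/2}\right).$$

Only levels with $n_j\geq1$ contribute. There are at most $C\ln(2m)$ of them, and they satisfy $m2^{-3j/2}\geq cm^{1/4}$. The sum over $j$ and $m$ therefore tends to zero as $\beta_0\to\infty$. ■
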